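\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\begin{center}
{\large\bf A short proof of the large deviation principles\\
for the extremal eigenvalues of Ginibre ensembles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{0.91\textwidth}\small
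{\bf Abstract.} We give an elementary proof of the theorem of Xu and Zeng that
the spectral radius and the rightmost eigenvalue of an $n\times n$ real or
complex Ginibre matrix satisfy a large deviation principle at speed $n$. Their
separate statements on the real and the non-real eigenvalues of a real matrix are
included. The only input from random matrix theory is the joint density of the
eigenvalues. The right tail follows from the mean and the variance of the
characteristic polynomial. The left tail follows from row operations on the
Vandermonde determinant, which replace the large deviation principle for the
empirical measure.
\end{minipage}
\end{center}

\medskip
{\footnotesize
\noindent\textit{Keywords}: Ginibre ensemble, large deviations, characteristic
polynomial, hole probability\\
\textit{MSC number}: 60B20, 60F10\\
\textit{} \par}

\section{Introduction and main results}

Let $G_n=(g_{ij})_{i,j=1}^n$ have independent standard Gaussian entries, either
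real ($\beta=1$) or complex ($\beta=2$), with $\E|g_{ij}|^2=1$. We write
$\sigma_1,\dots,\sigma_n$ for the eigenvalues of the Ginibre matrix
$X=G_n/\sqrt n$.

By the circular law, these eigenvalues fill the unit disk as $n\to\infty$. Their
empirical measure obeys a large deviation principle (LDP) at speed $n^2$, due to
Ben Arous and Zeitouni \cite{BZ} for $\beta=1$ and to Petz and Hiai \cite{PH} for
$\beta=2$. The spectral radius $\max_i|\sigma_i|$ and the rightmost eigenvalue
$\max_i\Re\sigma_i$ tend to one with Gumbel fluctuations; see \cite{R,RS,CESX}.
Large deviations were obtained in \cite{CMV} for the spectral radius when
$\beta=2$, and in \cite{Gar} for the rightmost eigenvalue when $\beta=1$. Xu and
Zeng \cite{XZ} then treated both statistics in both ensembles. The purpose of this
paper is to give a simpler proof of their main theorem.

\smallskip

We start from two classical formulas. Put
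$\Delta(z_1,\dots,z_n)=\prod_{i<j}(z_j-z_i)$. For $\beta=2$, Ginibre \cite{Gin}
showed that the eigenvalues of $G_n$, listed in uniformly random order, have the
density
\begin{equation}\label{pdfC}
\frac{1}{n!\,Z_n}\,|\Delta(z_1,\dots,z_n)|^2\prod_{j=1}^n e^{-|z_j|^2},
\qquad Z_n=\prod_{k=1}^n\pi\,\Gamma(k).
\end{equation}
For $\beta=1$, let $L+2M=n$ and restrict to the event that $G_n$ has $L$ real
eigenvalues $x_i$ and $M$ eigenvalues $z_j$ in the open upper half-plane. With each
group listed in uniformly random order, their sub-probability density is
\begin{equation}\label{pdfR}
\frac{|\Delta(x_1,\dots,x_L,z_1,\bar z_1,\dots,z_M,\bar z_M)|}{L!\,M!\,Z_n}
\prod_{i=1}^L e^{-x_i^2/2}\prod_{j=1}^M 2h(\Im z_j)e^{-|z_j|^2},
\qquad Z_n=\prod_{k=1}^n 2^{k/2}\,\Gamma\Big(\frac k2\Big),
\end{equation}
where
\begin{equation}\label{h}
h(y)=e^{2y^2}\erfc(\sqrt2\,y)
=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2-2\sqrt2\,ys}\dd s .
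\end{equation}
This is due to Lehmann and Sommers \cite{LS} and Edelman \cite{Ede}; see also
\cite[(1.6)--(1.7)]{BF}. Both formulas are exact identities for every $n$, obtained
by a change of variables. We use no other result on random matrices.

\smallskip

The theorem to be proved is \cite[Theorem 1.2]{XZ}. A maximum over the empty set is
taken to be $0$.

\begin{theorem}[LDPs for extremal eigenvalues]\label{main}
Let $\beta\in\{1,2\}$. Each of $\max_i|\sigma_i|$ and $\max_i\Re\sigma_i$ obeys the
LDP at speed $n$ with the good rate function
\begin{equation}\label{rate}
I_\beta(t)=\begin{cases}\frac\beta2\,(t^2-2\log t-1),& t\ge1,\\
+\infty,& t<1.\end{cases}
\end{equation}
If $\beta=1$, then in addition $\max_{\sigma_i\in\C\setminus\R}|\sigma_i|$ obeys
the LDP at speed $n$ with rate function $2I_1=I_2$, and for every $t\ge1$,
\begin{equation}\label{reallimit}
\lim_{n\to\infty}\frac1n\log\P\Big(\max_{\sigma_i\in\R}\sigma_i\ge t\Big)
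=\lim_{n\to\infty}\frac1n\log\P\Big(\max_{\sigma_i\in\R}|\sigma_i|\ge t\Big)
=-I_1(t).
\end{equation}
\end{theorem}

For the right tail, the proof in \cite{XZ} takes the closed forms of the three
one-point functions and analyses them through uniform asymptotics of the truncated
exponential series. It appeals to the Gumbel law at $t=1$. For the left tail it
invokes the LDPs of \cite{BZ,PH}, together with the identification of their
minimizer. We replace these ingredients by two inequalities.
\begin{itemize}
\item Each one-point function is an explicit weight times an absolute moment of a
characteristic polynomial. On and outside the unit circle, the $L^2$ norm of this
polynomial is at most $\sqrt n$ times the modulus of its mean, and the mean is a
monomial (Lemma \ref{char}). Thus the one-point functions need not be evaluated.
\item If the spectrum avoids an open set that meets the unit disk, then a positive
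fraction of the rows of the Vandermonde matrix can be made exponentially smaller by
row operations (Lemma \ref{vander}). The joint density is then pointwise at most
$e^{-cn^2}$. Neither logarithmic energy nor the circular law is needed.
\end{itemize}

\begin{remark}
The argument yields a little more than Theorem \ref{main}. It determines the right
tails up to a power of $n$, uniformly for $t$ in bounded subsets of $[1,\infty)$.
It also shows that a fixed open set meeting the unit disk is free of eigenvalues
with probability at most $e^{-cn^2}$ for large $n$. The latter fact is known from
\cite{BZ,PH}, and we do not obtain the best constant $c$.
\end{remark}

Later papers go further in other directions, with heavier tools. Byun, Lee and Oh
\cite{BLO} find the right tails for the elliptic ensembles from precise asymptotics
of their one-point functions. Han \cite{Han} proves the LDP for the spectral radius
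for a class of subgaussian entries with bounded density, by a change of measure and
an analysis of the Arnoldi iteration. The exact left-tail rate of the rightmost
eigenvalue at speed $n^2$ is computed by potential theory in \cite{Byu,Bou}.

Several steps below are borrowed. We compare a probability with an expected number
of eigenvalues exactly as in \cite{XZ}. The expression of the one-point functions
through moments of determinants goes back to \cite{EKS,Ede}, and removing one
eigenvalue from the joint density is also the starting point in \cite{BDG,Gar}. The
second moment computation in Lemma \ref{char} is standard; see for instance
\cite{BCG}. Bounding a Vandermonde determinant by norms of monic polynomials is the
classical link, due to Fekete and Szeg\H{o}, between the transfinite diameter and
the Chebyshev constant. See \cite{ST} for the weighted theory, and \cite{AR} for
the use of weighted Fekete points in complex Ginibre hole probabilities. Our
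polynomials come from the Fej\'er kernel, by the perturbation argument behind
Kolmogorov's criterion for best approximation. The contribution of this paper is to
show that these elementary devices suffice for the whole of Theorem \ref{main}.

\smallskip

Since the right-tail estimates are uniform down to $t=1$, they also give the
moderate deviation limit in \cite[Theorem 1.4]{XZ}.

\begin{theorem}[Moderate deviations]\label{mdp}
Let $\beta\in\{1,2\}$ and $\sqrt{(\log n)/n}\ll d_n\ll1$. If $R_n$ denotes either
$\max_i|\sigma_i|$ or $\max_i\Re\sigma_i$, then
\[
\lim_{n\to\infty}\frac1{nd_n^2}\log\P(R_n\ge1+td_n)=-\beta t^2,\qquad t>0.
\]
\end{theorem}

We do not reprove the bounds with explicit prefactors in \cite[Theorem 1.4]{XZ}, or
the estimates for non-Gaussian entries in \cite[Theorem 1.5]{XZ}.

\bigskip
\noindent{\it Conventions and notations.} Throughout, $n\ge3$. For positive $f$ and
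$g$, the notations $f\lesssim g$, $f\asymp g$ and $f=n^{O(1)}g$ mean respectively
$f\le Cg$, $C^{-1}g\le f\le Cg$ and $n^{-C}g\le f\le n^Cg$, while $f\ll g$ means
$f/g\to0$. Constants may depend on the set $U$ and the number $T$ fixed below, but
not on $n$. We put
\[
N(B)=\#\{i:\sigma_i\in B\},\qquad D_m(z)=\det(z-G_m).
\]
With $Z_0=1$, Stirling's formula gives, for both values of $\beta$,
\begin{equation}\label{stirling}
Z_k/Z_{k-1}\asymp k^{-1/2}(k/e)^{\beta k/2},\qquad k\ge1 .
\end{equation}

\section{Proof of Theorem \ref{main}}

Fix $T>1$ and an open set $U\subset\C$ that meets the open unit disk.

\subsection{Proof for the complex Ginibre ensemble}

The two tails are controlled by the following proposition. The routine passage to
the LDP is made for both ensembles at the end of Section \ref{secreal}.

\begin{proposition}\label{propC}
Let $\beta=2$. There is $c>0$ such that, for all large $n$,
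\begin{equation}\label{hole}
\P\big(N(U)=0\big)\le e^{-cn^2}.
\end{equation}
Moreover, uniformly in $1\le t\le T$,
\begin{equation}\label{tailC}
\P\Big(\max_i|\sigma_i|\ge t\Big)=n^{O(1)}e^{-nI_2(t)},\qquad
\P\Big(\max_i\Re\sigma_i\ge t\Big)=n^{O(1)}e^{-nI_2(t)}.
\end{equation}
\end{proposition}

We need two lemmas, both valid for $\beta=1$ as well as $\beta=2$.

\begin{lemma}\label{char}
If $m\ge1$ and $z\in\C$ satisfies $|z|^2\ge m$, then
\[
|z|^m\le\E|D_m(z)|\le\big(\E|D_m(z)|^2\big)^{1/2}\le\sqrt{m+1}\,|z|^m .
\]
\end{lemma}

\begin{proof}
Expand the determinant as
\[
D_m(z)=\sum_{S,\tau}\pm\,z^{m-|S|}\prod_{i\in S}g_{i\tau(i)},
\]
where $S\subset\{1,\dots,m\}$ and $\tau$ is a permutation of $S$. Different pairs
$(S,\tau)$ involve different sets of entries, so the products are orthonormal in
$L^2$. Hence $\E D_m(z)=z^m$, and since $\binom mk k!\le m^k\le|z|^{2k}$,
\[
\E|D_m(z)|^2=\sum_{k=0}^m\binom mk k!\,|z|^{2(m-k)}\le(m+1)|z|^{2m}.
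\]
The claim follows from $|\E D_m|\le\E|D_m|\le(\E|D_m|^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{vander}
There is $c>0$ such that, for all large $n$ and all
$z_1,\dots,z_n\in\C\setminus\sqrt n\,U$,
\[
\frac1{Z_n}\,|\Delta(z_1,\dots,z_n)|^\beta\prod_{j=1}^ne^{-\beta|z_j|^2/2}
\le e^{-cn^2}\prod_{j=1}^ne^{-|z_j|^2/(4n)} .
\]
\end{lemma}

\begin{proof}
Both sides are invariant under a common rotation of the $z_j$, so we may assume
that $U$ contains a point $a\in(0,1)$. Choose $b\in(a,1)$ and $\eta>0$ such that
\begin{equation}\label{sector}
ru\in U\qquad\text{whenever } a\le r\le b\text{ and }|u-1|<\eta .
\end{equation}
Let $\omega(u)=e^{(1-|u|^2)/2}$. Then $|u|\omega(u)\le1$, with equality only on the
unit circle, and also $|u|\omega(u)\le2e^{-|u|^2/4}$.

\smallskip
\emph{Step 1.} We find a monic polynomial $q$, of some degree $d$, such that
\begin{equation}\label{theta}
\theta:=\sup_{|u-1|\ge\eta}|q(u)|\,\omega(u)^d<1 .
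\end{equation}
Take an integer $d\ge2+4/\eta^2$. Let $q(u)=u^d+\varepsilon f(u)$, where
$f(u)=\sum_{j=1}^{d-1}ju^j$ and $\varepsilon>0$. Uniformly on $\C$,
\[
|q|^2\omega^{2d}=A+\varepsilon F+O(\varepsilon^2),\qquad
A=(|u|\omega)^{2d}\le1,\qquad F=2\Re(\bar u^df)\,\omega^{2d},
\]
and $F$ is bounded and continuous. If $|u|=1$ and $|u-1|\ge\eta$, then
\[
F(u)=2\Re\sum_{l=1}^{d-1}(d-l)u^{-l}=|1+u+\dots+u^{d-1}|^2-d
\le\frac4{\eta^2}-d\le-2 .
\]
So the closed set $\{u:|u-1|\ge\eta,\ F(u)\ge-1\}$ misses the unit circle. As $A$
vanishes at infinity, $A\le1-\delta$ on this set for some $\delta>0$. At all other
points with $|u-1|\ge\eta$ we have $A+\varepsilon F\le1-\varepsilon$. Therefore
$\theta^2\le\max\{1-\delta+O(\varepsilon),\,1-\varepsilon+O(\varepsilon^2)\}$, and
\eqref{theta} holds once $\varepsilon$ is small.

\smallskip
\emph{Step 2.} For $0\le k<n$, let $m_k=\lfloor(k-1)/d\rfloor$ if
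$a^2n\le k\le b^2n$, and $m_k=0$ otherwise. Then $\sum_km_k\gtrsim n^2$ for large
$n$. Define monic polynomials $p_k$ of degree $k$ by $p_0=1$ and
\[
p_k(\sqrt k\,u)=k^{k/2}\,u^{k-dm_k}\,q(u)^{m_k},\qquad 1\le k<n .
\]
Let $z=\sqrt k\,u\notin\sqrt n\,U$. If $m_k\ne0$, then $|u-1|\ge\eta$, by
\eqref{sector} with $r=\sqrt{k/n}$. Since $k-dm_k\ge1$ and $|u|^2\ge|z|^2/n$, we
obtain
\begin{align*}
|p_k(z)|\,e^{-|z|^2/2}
&=(k/e)^{k/2}\big(|u|\omega(u)\big)^{k-dm_k}\big(|q(u)|\omega(u)^d\big)^{m_k}\\
&\le2\,(k/e)^{k/2}\,\theta^{m_k}\,e^{-|z|^2/(4n)} .
\end{align*}
The last bound also holds for $k=0$, with $0^0=1$. By row operations,
$\Delta(z_1,\dots,z_n)=\det\big(p_{k-1}(z_j)\big)_{k,j=1}^n$. Bounding each of the
$n!$ terms of this determinant gives
\[
|\Delta(z_1,\dots,z_n)|\prod_{j=1}^ne^{-|z_j|^2/2}
\le n!\,2^n\,\theta^{\sum_km_k}\prod_{k=1}^{n-1}(k/e)^{k/2}
\prod_{j=1}^ne^{-|z_j|^2/(4n)} .
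\]
Raise this to the power $\beta$ and divide by $Z_n$, which equals
$e^{O(n\log n)}\prod_{k=1}^{n-1}(k/e)^{\beta k/2}$ by \eqref{stirling}. The lemma
follows because $\theta<1$ and $\sum_km_k\gtrsim n^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propC}]
Integrating \eqref{pdfC} over $(\C\setminus\sqrt n\,U)^n$ and using Lemma
\ref{vander}, we get $\P(N(U)=0)\le(4\pi n)^ne^{-cn^2}$. This is \eqref{hole}, with
a smaller $c$.

For the right tail, note that
\begin{equation}\label{split}
|\Delta(z,z_2,\dots,z_n)|=|\Delta(z_2,\dots,z_n)|\prod_{j=2}^n|z-z_j| .
\end{equation}
Integrate out $z_2,\dots,z_n$ in \eqref{pdfC}, using the same formula for
$G_{n-1}$. This shows that $\E N(B)=\int_B\rho$ for Borel sets $B$, where
\[
\rho(u)=n\,\frac{Z_{n-1}}{Z_n}\,e^{-n|u|^2}\,\E|D_{n-1}(\sqrt n\,u)|^2 .
\]
Let $|u|\ge1$. By Lemma \ref{char}, the expectation equals
$\kappa\,|\sqrt n\,u|^{2(n-1)}$ with $1\le\kappa\le n$. By \eqref{stirling},
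$\rho(u)\asymp\kappa\sqrt n\,|u|^{-2}e^{-nI_2(|u|)}$. In particular, with $I=I_2$,
\begin{equation}\label{rho}
n^{1/2}|u|^{-4}e^{-nI(|u|)}\lesssim\rho(u)\lesssim n^{3/2}e^{-nI(|u|)},
\qquad|u|\ge1 .
\end{equation}

Since $N(B)\in\{0,1,\dots,n\}$, we have $\frac1n\E N(B)\le\P(N(B)\ge1)\le\E N(B)$.
As $I$ is increasing on $[1,\infty)$, it follows that for $1\le t\le T$,
\begin{equation}\label{upper}
\P\big(N(\{|u|\ge t\})\ge1\big)
\lesssim n^{3/2}e^{-(n-1)I(t)}\int_{|u|\ge1}e^{-I(|u|)}\dd^2u
\lesssim n^{3/2}e^{-nI(t)} .
\end{equation}
In the other direction, consider the rectangle
\[
Q=\{u:\ t\le\Re u\le t+1/n,\ \ n^{-1/2}\le\Im u\le2n^{-1/2}\},
\]
of area $n^{-3/2}$. On $Q$ we have $t\le|u|\le t+3/n$, so $nI(|u|)=nI(t)+O(1)$.
Thus
\begin{equation}\label{lower}
\P\big(N(Q)\ge1\big)\ge\frac1n\int_Q\rho\gtrsim n^{-2}e^{-nI(t)} .
\end{equation}
Because $Q\subset\{\Re u\ge t\}\subset\{|u|\ge t\}$, the bounds \eqref{upper} and
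\eqref{lower} prove \eqref{tailC}.
\end{proof}

\subsection{Proof for the real Ginibre ensemble}\label{secreal}

Removing a real eigenvalue from \eqref{pdfR} produces one factor of the
characteristic polynomial, and removing a conjugate pair produces two. This
accounts for the two rates in the next statement.

\begin{proposition}\label{propR}
Let $\beta=1$. Then \eqref{hole} holds for some $c>0$ and all large $n$. Moreover,
uniformly in $1\le t\le T$,
\begin{gather}
\P\Big(\max_{\sigma_i\in\C\setminus\R}|\sigma_i|\ge t\Big)=n^{O(1)}e^{-nI_2(t)},
\label{tailNR}\\
\P\Big(\max_{\sigma_i\in\R}\sigma_i\ge t\Big)=n^{O(1)}e^{-nI_1(t)},\qquad
\P\Big(\max_{\sigma_i\in\R}|\sigma_i|\ge t\Big)=n^{O(1)}e^{-nI_1(t)}.
\label{tailR}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{propR}]
By \eqref{h}, $h\le1$ on $[0,\infty)$. If $N(U)=0$, then all $n$ points
$x_i,z_j,\bar z_j$ lie outside $\sqrt n\,U$, so Lemma \ref{vander} bounds
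\eqref{pdfR} by $e^{-cn^2}\prod_ie^{-x_i^2/(4n)}\prod_j2e^{-|z_j|^2/(2n)}$.
Integrating and summing over $(L,M)$ gives
$\P(N(U)=0)\le n(4\pi n)^{n/2}e^{-cn^2}$, which proves \eqref{hole}.

Next, fix one real eigenvalue $x$ in \eqref{pdfR}, integrate out the other
eigenvalues, and sum over $(L,M)$. By \eqref{split}, what remains of the
Vandermonde determinant is that of $G_{n-1}$, multiplied by $|D_{n-1}(x)|$. If we
fix a pair $z,\bar z$ instead, we get that of $G_{n-2}$, multiplied by
$|z-\bar z|\,|D_{n-2}(z)|^2$. The $L$ or $M$ choices of the fixed variable turn
$L!$ into $(L-1)!$ or $M!$ into $(M-1)!$. Hence the real $\sigma_i$ and the
non-real $\sigma_i$ have the following one-point functions, with respect to length
and area respectively:
\begin{align*}
\rho_{\R}(u)&=\sqrt n\,\frac{Z_{n-1}}{Z_n}\,e^{-nu^2/2}\,\E|D_{n-1}(\sqrt n\,u)|,\\
\rho_{\C}(u)&=n\,\frac{Z_{n-2}}{Z_n}\,4y\,h(y)\,e^{-n|u|^2}\,
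\E|D_{n-2}(\sqrt n\,u)|^2,\qquad y=\sqrt n\,|\Im u| .
\end{align*}
By \eqref{stirling}, $Z_{n-1}/Z_n\asymp n^{1/2}(e/n)^{n/2}$ and
$Z_{n-2}/Z_n\asymp n^{3/2}(e/n)^n$. For $|u|\ge1$, Lemma \ref{char} therefore gives
\[
\rho_{\R}(u)\asymp\kappa_1\sqrt n\,|u|^{-1}e^{-nI_1(|u|)},\qquad
\rho_{\C}(u)\asymp\kappa_2\sqrt n\;y\,h(y)\,|u|^{-4}e^{-nI_2(|u|)},
\]
with $1\le\kappa_1,\kappa_2\le n$. By \eqref{h}, the function
\[
y\,h(y)=\frac2{\sqrt\pi}\int_0^\infty e^{-v^2/y^2-2\sqrt2\,v}\dd v,\qquad y>0,
\]
is positive, increasing and at most $1$.

Thus $\rho_{\C}$ satisfies the upper bound in \eqref{rho} with $I=I_2$. It
satisfies the lower bound wherever $y\ge1$, in particular on $Q$. So \eqref{upper}
and \eqref{lower} hold for the non-real eigenvalues, which proves \eqref{tailNR}.
Likewise $\rho_{\R}$ satisfies \eqref{rho} on the real line with $I=I_1$.
Integrating over $\R\setminus(-t,t)$ as in \eqref{upper}, and over $[t,t+1/n]$ as
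in \eqref{lower}, we find
\[
n^{-3/2}e^{-nI_1(t)}\lesssim\P\Big(\max_{\sigma_i\in\R}\sigma_i\ge t\Big)
\le\P\Big(\max_{\sigma_i\in\R}|\sigma_i|\ge t\Big)\lesssim n^{3/2}e^{-nI_1(t)} .
\]
This is \eqref{tailR}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The limits \eqref{reallimit} follow from \eqref{tailR}, since $T$ is arbitrary. Let
$R_n$ be $\max_i|\sigma_i|$ or $\max_i\Re\sigma_i$, with $I=I_\beta$; or let
$\beta=1$ and $R_n=\max_{\sigma_i\in\C\setminus\R}|\sigma_i|$, with $I=I_2$. In
every case,
\begin{equation}\label{right}
\P(R_n\ge t)=n^{O(1)}e^{-nI(t)}\qquad\text{uniformly in }1\le t\le T .
\end{equation}
This is \eqref{tailC} or \eqref{tailNR}, except for the first two statistics when
$\beta=1$. For those it follows from \eqref{tailNR}, \eqref{tailR} and
$I_2\ge I_1$, because
\[
\P\Big(\max_{\sigma_i\in\R}\sigma_i\ge t\Big)\le\P(R_n\ge t)
\le\P\Big(\max_{\sigma_i\in\R}|\sigma_i|\ge t\Big)
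+\P\Big(\max_{\sigma_i\in\C\setminus\R}|\sigma_i|\ge t\Big).
\]
For $s<1$, the open set $U=\{\Re u>s,\ \Im u>0\}$ meets the open unit disk, and an
eigenvalue in $U$ forces $R_n>s$ in every case. So \eqref{hole} gives $c_s>0$ with
\begin{equation}\label{left}
\P(R_n\le s)\le e^{-c_sn^2}\qquad\text{for all large }n .
\end{equation}

On $[1,\infty)$ the function $I$ is continuous and increases strictly from $0$ to
$\infty$, so it is a good rate function. The LDP upper bound is trivial for a
closed set $K\subset\R$ containing $1$. Any other closed set $K$ lies in
$(-\infty,s]\cup[t,\infty)$ with $s<1$ and $t=\min(K\cap[1,\infty))$, the second
interval being omitted if $K\cap[1,\infty)$ is empty. Then \eqref{right} and
\eqref{left} give $\limsup\frac1n\log\P(R_n\in K)\le-\inf_KI$. Finally, an open set
$V$ containing a point $t\ge1$ contains $[t,t')$ for some $t'>t$, and
\[
\P(R_n\in V)\ge\P(R_n\ge t)-\P(R_n\ge t')=e^{-nI(t)+o(n)}
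\]
since $I(t')>I(t)$. This is the LDP lower bound.
\end{proof}

\section{Proof of Theorem \ref{mdp}}

Apply \eqref{right} with $T=2$ at the point $1+td_n$. Since
$I_\beta(1+x)=\beta x^2+O(x^3)$ as $x\downarrow0$,
\[
\log\P(R_n\ge1+td_n)=-\beta t^2nd_n^2+O(nd_n^3)+O(\log n).
\]
Both error terms are $o(nd_n^2)$ by the assumptions on $d_n$. \qed

\end{document}
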